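\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\def\PFIN{{\rm PFIN}}
\def\FIN{{\rm FIN}}
\newcommand{\AAA}{{\cal A}}
\newcommand{\Proof}{\noindent{\bf Proof.} }

\begin{document}

\title{\bf FIN and PFIN Teams with a Small Success Ratio: Exact Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what happens to finite learning by teams when the required number of
successful machines is fixed and the team grows. For all $m\geq2$ and $k\geq 1$,
and all $n\geq 2m^3+m$, we find in closed form the least $l$ such that
$[m,n]\FIN\subseteq[k,l]\FIN$. It is $k+\lfloor c(n-m)\rfloor$, or one less in a
case decided by parity. Here $c$ is the largest fraction not exceeding $(k+1)/m$
whose denominator is less than $m$.

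For Popperian teams the slope $c$ is the same. If $\gcd(m,k+1)>1$, there is again
a closed form, which depends on whether this divisor is even, prime or neither.
Otherwise, the inclusion is equivalent to one linear inequality.

We also show that the gaps of the $\PFIN$ probability hierarchy determine where
this regular behaviour begins. For large $m$, the formula is correct to within
three machines once $n/m$ exceeds a function of $m$ that grows more slowly than
the inverse Ackermann function.
\end{abstract}

\section{Introduction}

In finite learning ($\FIN$), a machine reads the values of a recursive function
and has one attempt to name a program for it. In the Popperian version ($\PFIN$),
even its wrong programs must be total. An $[m,n]$ team consists of $n$ machines,
at least $m$ of which must succeed. The inclusion problem asks when every $[m,n]$
team can be replaced by a $[k,l]$ team.

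For learning in the limit, Pitt and Smith \cite{PS} showed that the answer is
$\lfloor n/m\rfloor\leq\lfloor l/k\rfloor$. Finite learning has been much harder.
Success ratios above $\frac12$ were settled by Freivalds \cite{Fr} and by Daley,
Pitt, Velauthapillai and Will \cite{DPVW}. At the ratio $\frac12$, a $[2,4]$ team
is stronger than a $[1,2]$ team \cite{JSV}, an effect known as redundancy. Long
case analyses reached $\frac{12}{25}$ for $\FIN$ \cite{DKV,DK97} and $\frac37$
for $\PFIN$ \cite{DK93}. See \cite{Survey} for a survey. Each individual
inclusion can be decided by solving a finite game \cite{Game,AAFS}, but this does
not give a formula.

Ambainis \cite{Amb} explained the slow progress. He proved that the success
probabilities at which the power of $\PFIN$ learners changes form a set $\AAA$ of
ordering type $\epsilon_0$, which becomes rapidly more complicated as the
probability decreases. He also proved that suitable teams realize every level of
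this hierarchy. One would therefore expect small success ratios to be the worst
place to look for an explicit description of team inclusions.

A team with $m$ successful machines, however, can divide its correct conjectures
into parts no finer than $1/m$. This suggests a question which, as far as we
know, has not been asked. {\em What governs the inclusions between teams once the
gaps of the probability hierarchy are too small for the teams to detect?}

We show that they are governed by elementary arithmetic. Let $c$ be the largest
fraction with denominator less than $m$ such that $c\leq(k+1)/m$. For
$n\geq2m^3+m$,
\[
[m,n]\FIN\subseteq[k,l]\FIN\quad\Longleftrightarrow\quad
l-k\geq\lfloor c(n-m)\rfloor ,
\]
except that one machine can be saved in an explicit case
(Theorem~\ref{thm:fin}). Thus, for each $m$, the $\FIN$ inclusion problem is
solved for all $k$ and $l$ and all but finitely many $n$. For example, if $m$ is
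even and $k$ is odd, the condition is $\frac mn>\frac{k+1}{l+2}$.

For $\PFIN$ we get a similar description (Theorem~\ref{thm:pfin}). It is explicit
except for one additive constant, which appears when $m$ and $k+1$ are coprime.
We bound this constant but have no formula for it. The two learning types do not
always agree. For $n\geq255$, the inclusion $[5,n]\subseteq[4,n-2]$ holds for
$\FIN$ exactly when $n$ is even, and for $\PFIN$ exactly when
$n\not\equiv1\pmod4$.

We then locate the transition from the irregular range to the regular one. For
$\PFIN$, it occurs where the gaps between the reciprocals of the points of $\AAA$
drop to $1/m$ (Theorem~\ref{thm:onset}). Finally, we show that redundancy at
small ratios is the divisibility order (Theorem~\ref{thm:red}).

Several of our tools come from earlier work. Simulations that issue conjectures
at fixed thresholds and let them follow a vote go back to \cite{Fr,DPVW}, and we
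do not claim the coarser upper bound with slope $(k+1)/m$ as new. The description
of $\PFIN$ inclusions by trees is due to Kummer \cite{Kum} and is related to the
reductions of \cite{DK93}. We prove it in the form that we need, using a device
from the simulation in \cite{Amb}. Our game for $\FIN$ is a small relative of the
game in \cite{Game}. The contributions of this paper are the exact slope, the
matching bounds and the location of the transition.

\section{Technical preliminaries}

\subsection{Notations}

We write $x^+=\max(x,0)$. Strings are finite sequences of natural numbers, and a
function is identified with its sequence of values. A program {\em agrees} with a
string $\sigma$ if it outputs $\sigma(x)$ for every $x<|\sigma|$. It is {\em seen
to agree by time $t$} if each of these computations takes at most $t$ steps, and
the length and the entries of $\sigma$ are at most $t$.

Trees are finite and rooted. For a tree $T$, the subtrees at the children of the
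root are denoted by $T_1,\ldots,T_s$.

\subsection{Finite learning by teams}

A learning machine reads $f(0),f(1),\ldots$ and outputs at most one program, its
{\em conjecture}. A set $U$ of total recursive functions belongs to $[m,n]\FIN$
if there are $n$ machines such that, on each $f\in U$, at least $m$ of them output
a program for $f$. It belongs to $[m,n]\PFIN$ if, in addition, all conjectures of
these machines on all inputs are total. We call $n-m$ the {\em slack} of the
team.

For a given team, $I(\sigma)$ is the set of machines that output a conjecture
within $|\sigma|$ steps while reading only values from $\sigma$. This set is
computable, it is empty for the empty string, and it can only grow when $\sigma$
is extended.

A $[k,l]$ team {\em confirms $\sigma$ at time $t$} if $k$ machines in
$I(\sigma0^t)$ have conjectures that are seen to agree with $\sigma$ by time $t$.
A team which learns $\sigma0^\infty$ must confirm $\sigma$ at some time.

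\subsection{Tokens}

We describe teams by computable processes that create {\em tokens} at strings and
move them from a string to its extensions. The union of the strings visited by a
token is a partial recursive function. It is total if the token moves infinitely
often.

Suppose that, for every $f$, at most $l$ tokens are created {\em along} $f$, that
is, at prefixes of $f$. The process then defines a team of $l$ machines. The
$j$th machine runs the process and outputs a program for the $j$th token created
along its input. If infinitely many prefixes of $f$ are each visited by at least
$k$ tokens, then some fixed $k$ tokens visit infinitely many of them. In that
case $k$ machines learn $f$.

\subsection{The probability hierarchy}
\label{sub:hier}

Let $\AAA$ be the set of success probabilities at which the power of
probabilistic $\PFIN$ learners changes, and put $X=\{1/p-1: p\in\AAA\}$. In these
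coordinates, the description of $\AAA$ in \cite[Section 3]{Amb} says that $X$ is
the smallest set containing $0$ and closed under the following rule:
\begin{quote}
if $\lambda_1,\ldots,\lambda_s\geq0$ have sum $1$ and $x-1+\lambda_i\in X$ for
all $i$, then $x\in X$.
\end{quote}
Define $\nu(T)$ recursively as the least real $x\geq0$ such that
\begin{equation}
\label{eq:real}
\sum_i(\nu(T_i)+1-x)^+\leq1 .
\end{equation}
A single vertex has value $0$. For every other tree, equality holds at
$x=\nu(T)$, and the positive terms serve as the $\lambda_i$. Hence $X$ is the set
of all values $\nu(T)$. We use $X$ only in Section~\ref{sec:onset}.

\section{Inclusion results}

Subsection~\ref{sub:answer} states the results. Subsection~\ref{sub:sim} gives
the upper bound. Subsection~\ref{sub:trees} turns the $\PFIN$ problem into a
recurrence, which is solved in subsection~\ref{sub:pfin}. The lower bounds that
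need partial conjectures are proved in subsection~\ref{sub:diag}.

\subsection{Description of the answer}
\label{sub:answer}

Fix $m\geq2$ and $k\geq1$, and put
\[ K=k+1,\qquad g=\gcd(m,K). \]
For $N\geq0$, let $\Phi(N)$ be the least $z\geq0$ with
$[m,m+N]\FIN\subseteq[k,k+z]\FIN$. Let $\phi(N)$ be the corresponding number for
$\PFIN$. Extra machines can stay silent, so these functions determine all
inclusions with the given $m$ and $k$.

\begin{Definition}
If $g>1$, let $a=K/g$ and $b=m/g$. If $g=1$, let $a,b$ be the unique integers with
$Kb-am=1$ and $1\leq b<m$. In both cases, let $c=a/b$.
\end{Definition}

The integers $a,b$ are positive and coprime, and $b<m$. By the standard property
of Farey neighbours, $c$ is the fraction described in the introduction. Here are
its first values.

\begin{center}
\begin{tabular}{|c||c|c|c|c|c|c|}
\hline
 & $k=1$ & $k=2$ & $k=3$ & $k=4$ & $k=5$ & $k=6$\\
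\hline\hline
$m=2$ & 1 & 1 & 2 & 2 & 3 & 3\\ \hline
$m=3$ & 1/2 & 1 & 1 & 3/2 & 2 & 2\\ \hline
$m=4$ & 1/2 & 2/3 & 1 & 1 & 3/2 & 5/3\\ \hline
$m=5$ & 1/3 & 1/2 & 3/4 & 1 & 1 & 4/3\\ \hline
\end{tabular}
\end{center}

We will also use
\[ \rho=Kb-am\in\{0,1\},\qquad \eta=cm-k=1-\rho/b\in[0,1]. \]
Note that $\eta=0$ if and only if $m$ divides $k$. For integers $d\geq1$ and
$N$, let
\[
\psi_d(N)=\begin{cases}
cN-1 & \text{if $N/b$ is an integer not divisible by $d$,}\\
\lfloor cN\rfloor & \text{otherwise.}
\end{cases}
\]
In particular, $\psi_1(N)=\lfloor cN\rfloor$. Let $\psi=\psi_2$ if $g$ is odd and
greater than $1$, and let $\psi=\psi_1$ in all other cases.

\begin{Theorem}
\label{thm:fin}
$\Phi(N)\leq\psi(N)$ for all $N\geq0$, with equality for all $N\geq2m^3$.
\end{Theorem}

\begin{Theorem}
\label{thm:pfin}
$\phi(N)\leq\Phi(N)$ for all $N\geq0$. For all $N\geq2m^3$,
\[
\phi(N)=\begin{cases}
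\psi_1(N) & \text{if $g$ is even,}\\
\psi_2(N) & \text{if $g$ is odd and composite,}\\
\psi_{g-1}(N) & \text{if $g$ is an odd prime,}\\
\lfloor(aN-e)/b\rfloor & \text{if $g=1$.}
\end{cases}
\]
Here $e$ is an integer depending only on $m$ and $k$, and $0\leq e\leq b(m-1)$.
\end{Theorem}

In Section~\ref{sec:onset} we improve the last bound to $e\leq3b$ for all large
$m$.

\subsection{Simulation for FIN}
\label{sub:sim}

\begin{Lemma}
\label{lem:four}
The function $\psi$ is nondecreasing and $\psi(0)=0$. If $x,y,x',y'$ are integers
with $x+y=x'+y'+m$, then
\begin{equation}
\label{eq:four}
\psi(x)+\psi(y)\geq\psi(x')+\psi(y')+k .
\end{equation}
\end{Lemma}

\Proof
Write $\psi(x)=cx-\gamma_x$, so that $0\leq\gamma_x\leq1$. Then
$\psi(x+1)>cx-1\geq\psi(x)-1$, which gives monotonicity. The difference of the two
sides of (\ref{eq:four}) is the integer
\[ \eta-\gamma_x-\gamma_y+\gamma_{x'}+\gamma_{y'} . \]
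If $\psi=\psi_1$, then $\gamma_x,\gamma_y\leq1-1/b\leq\eta$, so this integer
exceeds $-1$.

If $\psi=\psi_2$, then $\eta=1$. The integer can be negative only if
$\gamma_x=\gamma_y=1$ and $\gamma_{x'}=\gamma_{y'}=0$. In that case $x/b$ and
$y/b$ are odd integers, while $x'/b$ and $y'/b$ are even integers. Then $g=m/b$
is even, a contradiction.
$\Box$

\begin{Lemma}
\label{lem:sim}
$\Phi(N)\leq\psi(N)$ for all $N\geq0$.
\end{Lemma}

\Proof
For $0\leq w\leq i$, put
\[ G(i,w)=(k+\psi(i-m)-\psi(i-w))^+,\qquad E(i)=G(i,i). \]
The plan is as follows. When the given team has issued $i$ conjectures and $w$ of
them agree with the input, we will have created $E(i)$ tokens, and at least
$G(i,w)$ of them will agree with the input. We need three properties.
\begin{enumerate}
\item $G(i,0)=0$, $G$ is nondecreasing in $w$, and
$G(i,w_1)+G(i,w_2)\leq G(i,w_1+w_2)$.

The first statement is (\ref{eq:four}) with $y=y'$. The last follows from
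monotonicity if one summand is $0$. Otherwise, use (\ref{eq:four}) with
$x=i-w_1$, $y=i-w_2$, $x'=i-m$ and $y'=i-w_1-w_2$.

\item $G(i+d,w+d)\leq G(i,w)+E(i+d)-E(i)$ for $d\geq0$.

Indeed, $G(i,w)=(E(i)-\psi(i-w))^+$ and $E$ is nondecreasing.

\item $G(i,w)\geq k$ if $w\geq m$.
\end{enumerate}

Take an $[m,m+N]$ team and let $i(\sigma)=|I(\sigma)|$. Let $w_t(\sigma)$ count
the machines in $I(\sigma)$ whose conjectures are seen to agree with $\sigma$ by
time $t$. For a number $x$, let $w'_t(\sigma x)$ count the machines in $I(\sigma)$
whose conjectures are seen to agree with $\sigma x$ by time $t$. Then
\[
\sum_x w'_t(\sigma x)\leq w_t(\sigma),\qquad
w_t(\sigma x)\leq w'_t(\sigma x)+i(\sigma x)-i(\sigma).
\]

At stage $t$ we consider the strings whose length and entries are at most $t$, in
order of length. When $\sigma x$ is first considered, we create
$E(i(\sigma x))-E(i(\sigma))$ tokens there. At each stage, we move tokens from
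$\sigma$ to $\sigma x$ until the total number that have made this move is
$G(i(\sigma),w'_t(\sigma x))$. These quotas never decrease with $t$.

By induction on $|\sigma|$, at least $G(i(\sigma),w_t(\sigma))$ tokens have
visited $\sigma$ once it has been treated at stage $t$. For the empty string this
number is $0$. If the bound holds at $\sigma$, property 1 shows that there are
enough tokens for all quotas out of $\sigma$. Property 2 then gives the bound at
$\sigma x$.

At most $E(m+N)=k+\psi(N)$ tokens are created along any function. If the team
learns $f$, then every sufficiently long prefix $\sigma$ of $f$ has
$w_t(\sigma)\geq m$ for large $t$. By property 3, it is visited by $k$ tokens.
$\Box$

\subsection{Technical lemmas: trees}
\label{sub:trees}

For an integer $r\geq1$, define $\nu_r(T)$ recursively as the least integer
$N\geq0$ such that
\[ \sum_i(\nu_r(T_i)+r-N)^+\leq r . \]
In particular, $\nu_r(T)\geq\nu_r(T_i)$. This is the slack needed for an integer
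labeling of $T$ in the sense of \cite{Kum,Amb}. Put
\[ \theta(N)=\sup\{\nu_k(T):\nu_m(T)\leq N\}. \]

\begin{Lemma}
\label{lem:treediag}
If $\nu_m(T)\leq N$ and $0\leq z<\nu_k(T)$, then
$[m,m+N]\PFIN\not\subseteq[k,k+z]\FIN$. Hence $\theta\leq\phi$ and
$\theta\leq\Phi$.
\end{Lemma}

\Proof
For each index $j$ of a team of $k+z$ machines, we assign strings to vertices of
$T$. The root gets the one-term string $\langle j\rangle$. If a vertex $x$ has the
string $\sigma_x$ and the team first confirms it at time $t_x$, then the $i$th
child of $x$ gets $\sigma_x0^{t_x}i$, for $i\geq1$. Let $U$ consist, over all $j$,
of the functions $\sigma_x0^\infty$ for which $\sigma_x$ is defined but never
confirmed. Write $T^x$ for the subtree at $x$.

To learn $U$, create tokens at each $\sigma_x$ until $m$ are present, and move
them along zeros. If they reach $\sigma_x0^{t_x}$, send
$(\nu_m(T^y)+m-\nu_m(T^x))^+$ of them to $\sigma_y$ for each child $y$. The others
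follow zeros forever. At most $\nu_m(T^x)-\nu_m(T^y)$ tokens are then created at
$\sigma_y$, so at most $m+N$ are created along any function. All tokens are
total. Thus $U\in[m,m+N]\PFIN$.

Suppose that the team with index $j$ learns $U$. Then all its strings $\sigma_x$
are defined and confirmed. Let $z_x$ be $z$ minus the number of machines in
$I(\sigma_x)$ whose conjectures do not agree with $\sigma_x$. Confirmation implies
$z_x\geq0$. For a child $y$ of $x$, suppose that $k_y$ of the $k$ conjectures
confirming $\sigma_x$ agree with $\sigma_y$. Then $\sum_yk_y\leq k$ and
$z_y\leq z_x-k+k_y$. Induction from the leaves gives $\nu_k(T^x)\leq z_x$. At the
root this contradicts $z<\nu_k(T)$.
$\Box$

\medskip
By Lemma~\ref{lem:sim}, $\theta$ is therefore finite. It is clearly
nondecreasing.

\begin{Definition}
A split of $N$ is a list of integers $q_1,\ldots,q_s\geq0$ with $\sum q_i\leq m$
such that all the numbers $N_i=N-m+q_i$ are nonnegative. It is full if
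$\sum q_i=m$.
\end{Definition}

\begin{Lemma}
\label{lem:rec}
Every split of $N$ satisfies
\begin{equation}
\label{eq:all}
\sum_i(\theta(N_i)+k-\theta(N))^+\leq k .
\end{equation}
If $\theta(N)>0$, then some split with all $q_i<m$ satisfies
\begin{equation}
\label{eq:some}
\sum_i(\theta(N_i)+K-\theta(N))\geq K .
\end{equation}
\end{Lemma}

\Proof
Given a split, join trees attaining the values $\theta(N_i)$ under a new root. The
resulting tree has $\nu_m(T)\leq N$. Hence $\nu_k(T)\leq\theta(N)$, which implies
(\ref{eq:all}).

Now let $z=\theta(N)>0$. Take a smallest tree with $\nu_m(T)\leq N$ and
$\nu_k(T)=z$. Then $\nu_k(T_i)<z$ for all $i$. Since $z-1$ violates the inequality
defining $\nu_k(T)$,
\[ \sum_i(\nu_k(T_i)+K-z)^+\geq K . \]
Keep only the positive terms. Each is at most $k$, so there are at least two. The
numbers $q_i=(\nu_m(T_i)+m-N)^+$ form a split with $\theta(N_i)\geq\nu_k(T_i)$,
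and (\ref{eq:some}) follows. If some $q_i$ equals $m$, then another part equals
$0$, and we use $K$ copies of that part instead.
$\Box$

\begin{Lemma}
\label{lem:pfinsim}
$\phi=\theta$. In particular, $\phi\leq\Phi$.
\end{Lemma}

\Proof
It remains to prove $\phi\leq\theta$. For $R\geq0$ and $0\leq q\leq m$, let
\[ h_R(q)=(\theta(R-m+q)+k-\theta(R))^+ \]
if $R-m+q\geq0$, and let $h_R(q)=0$ otherwise. As in \cite{Amb}, we pass to the
superadditive closure. Let $H_R(q)$ be the maximum of $\sum h_R(q_i)$ over finite
lists with $\sum q_i\leq q$. By (\ref{eq:all}), $H_R(m)\leq k$. The function $H_R$
is superadditive, and hence $H_R(0)=0$.

Take a Popperian $[m,m+N]$ team. Call $\sigma$ a {\em checkpoint} if at least $m$
machines in $I(\sigma)$ have conjectures that agree with $\sigma$. This is
decidable. Let $R(\sigma)$ be $N$ minus the number of the other machines in
$I(\sigma)$. At a checkpoint, $0\leq R(\sigma)\leq N$.

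At each checkpoint $\sigma$ we create tokens until $k$ are present, and we fix $m$
agreeing conjectures. Put $R=R(\sigma)$. For an extension $\tau$ of $\sigma$, let
$q(\tau)$ count the fixed conjectures that agree with $\tau$. Up to and including
the next checkpoints, we move tokens so that at least $H_R(q(\tau))$ reach $\tau$.
This is possible by superadditivity, and it is effective because the conjectures
are total. Surplus tokens at $\tau$ move to $\tau0$, so every token is total.

If $\tau$ is a next checkpoint, then $0\leq R(\tau)\leq R-m+q(\tau)$. The number
of tokens created at $\tau$ is therefore at most
\[ k-h_R(q(\tau))\leq\theta(R(\sigma))-\theta(R(\tau)). \]
So at most $k+\theta(N)$ tokens are created along any function. A function learned
by the team has infinitely many checkpoints, each visited by $k$ tokens.
$\Box$

\medskip
From now on we write $\phi$ for $\theta$, and we study the {\em deficit}
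\[ \delta(N)=cN-\phi(N). \]
Since $\phi\leq\Phi\leq\psi$, we have $\delta\geq0$ and $\delta(0)=0$.

\begin{Lemma}
\label{lem:rules}
Let $q_1,\ldots,q_s$ be a full split of $N$. Then
\begin{equation}
\label{eq:avg}
\delta(N)\leq\frac1s\sum_i\delta(N_i)+\eta\Bigl(1-\frac1s\Bigr).
\end{equation}
For any integers $k_1,\ldots,k_s$ with $\sum k_i\geq K$,
\begin{equation}
\label{eq:min}
\phi(N)\geq\min_i\,(\phi(N_i)+K-k_i).
\end{equation}
\end{Lemma}

\Proof
By (\ref{eq:all}), $\sum\phi(N_i)+(s-1)k\leq s\phi(N)$. Together with
$\sum N_i+(s-1)m=sN$, this gives (\ref{eq:avg}). If (\ref{eq:min}) failed, we would
have $\phi(N_i)+k-\phi(N)\geq k_i$ for all $i$, contrary to (\ref{eq:all}).
$\Box$

\begin{Lemma}
\label{lem:crude}
\begin{enumerate}
\item If $\delta\leq d$ on $m$ consecutive nonnegative integers, then
$\delta\leq d$ on all larger integers.
\item $\delta(N+m-1)$ and $\delta(N+m)$ are at most $\delta(N)+\eta$.
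\item $\delta(N)\leq\eta(m-1)$ for all $N\geq(m-1)^2$.
\end{enumerate}
\end{Lemma}

\Proof
For $N\geq m$, apply (\ref{eq:min}) with the pairs $(q_i,k_i)$ equal to $(b,a)$
and $(m-b,K-a)$. Since $K-a\geq c(m-b)$, we get
\[ \delta(N)\leq\max(\delta(N-b),\,\delta(N-m+b)). \]
This proves part 1. Part 2 follows from (\ref{eq:avg}) for the splits
$(1,\ldots,1)$ and $(0,m)$. Each of the $m$ integers from $(m-1)^2$ to $m(m-1)$ is
a sum of $m-1$ terms equal to $m-1$ or $m$. So part 3 follows from parts 2 and 1.
$\Box$

\subsection{Inclusions for PFIN}
\label{sub:pfin}

Call a pair of integers $(N,z)$ with $N\geq0$ {\em forced} if $\phi(N)\geq z$. Its
{\em level} is $aN-bz$. Forced pairs have nonnegative levels. For each integer
$f$, the pairs of level $f$ form an arithmetic progression with difference
$(b,a)$.

Let $P(f,N_0)$ be the statement that all pairs with $N\geq N_0$ and level at least
$f$ are forced. By Lemma~\ref{lem:crude}, $P(b(m-1),(m-1)^2)$ holds. We lower $f$
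one step at a time, using the next lemma.

\begin{Lemma}
\label{lem:mirror}
Assume $P(f,N_0)$. Let $(N,z)$ have level $f-1$, where $N\geq N_0+m$. Suppose that
some forced pair $(N_1,z_1)$ with $N-m\leq N_1\leq N$ has level at most
$f-2+\rho$. Then $(N,z)$ is forced.
\end{Lemma}

\Proof
Put $N_2=2N-m-N_1$ and $z_2=2z-K-z_1$. Then $N_2\geq N-m\geq N_0$. The level of
$(N_2,z_2)$ is at least $2(f-1)+\rho-(f-2+\rho)=f$, so this pair is forced. The
numbers $N_1,N_2$ come from a full split of $N$. By (\ref{eq:all}),
$2\phi(N)\geq z_1+z_2+k=2z-1$. Hence $\phi(N)\geq z$.
$\Box$

\begin{Lemma}
\label{lem:coprime}
If $g=1$, there is an integer $e$ with $0\leq e\leq b(m-1)$ such that
$\phi(N)=\lfloor(aN-e)/b\rfloor$ for all $N\geq2m^3$.
\end{Lemma}

\Proof
Assume $P(f,N_0)$. We consider two cases.
\begin{enumerate}
\item Some forced pair $(N_1,z_1)$ with $N_0+m\leq N_1<N_0+2m$ has level less
than $f$.

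Since $\rho=1$, Lemma~\ref{lem:mirror} shows that the pair of level $f-1$ with
$N_1\leq N<N_1+b$ is forced. Repeated use of the same lemma shows that all later
pairs of level $f-1$ are forced. Thus $P(f-1,N_0+2m)$ holds.

\item There is no such pair.

We claim that no forced pair with $N\geq N_0+m$ has level less than $f$.
Otherwise, take one with $N$ least. Then $N\geq N_0+2m$, and $\phi(N)>0$ because
Lemma~\ref{lem:crude} gives $\phi(m)\geq k$. Take the split in (\ref{eq:some}).
Each pair $(N_i,\phi(N_i))$ has level at least $f$, while $(N,\phi(N))$ has level
at most $f-1$. Therefore
\[ b(\phi(N_i)+K-\phi(N))\leq a(q_i-m)-1+bK=aq_i . \]
Summing gives $bK\leq am$, which is false. This proves the claim. Together with
$P(f,N_0)$, it gives $\phi(N)=\lfloor(aN-f)/b\rfloor$ for all $N\geq N_0+m$.
\end{enumerate}
Start with $f=b(m-1)$ and $N_0=(m-1)^2$. Since $P(-1,N_0)$ is never true, the
second case occurs after at most $b(m-1)\leq(m-1)^2$ steps. At that point
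$N_0+m\leq(m-1)^2(2m+1)+m\leq2m^3$.
$\Box$

\medskip
Now let $g>1$. The forced pairs of level $0$ are described by the set
\[ S=\{h\geq0:\phi(hb)=ha\}. \]

\begin{Lemma}
\label{lem:S}
Let $g>1$. The set $S$ contains all nonnegative multiples of $g-1$. If $g$ is
prime, it contains nothing else. If $g$ is even, it contains all $h\geq2g^2$. If
$g$ is odd and composite, it contains all even $h\geq2g^2$ and no odd number.
\end{Lemma}

\Proof
We have $0\in S$. We first show the following.
\begin{quote}
$(*)$ A number $h>0$ is in $S$ if and only if there are integers
$r_1,\ldots,r_s\in[1,g-1]$ with sum $g$ such that $h-g+r_i\in S$ for all $i$.
\end{quote}
For the ``if'' part, use (\ref{eq:min}) with $q_i=r_ib$ and $k_i=r_ia$. For the
``only if'' part, take the split of $N=hb$ in (\ref{eq:some}). Since $K=cm$, its
$i$th term is at most $cq_i$. So the split is full and $\phi(N_i)=cN_i$ for all
$i$. Hence $b$ divides every $q_i$, and the nonzero numbers $q_i/b$ are the
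required $r_i$.

Taking equal parts in $(*)$, we see that $S$ is closed under adding $g-d$ for each
divisor $d<g$ of $g$. The divisor $d=1$ gives the first statement. We now consider
three cases.
\begin{enumerate}
\item $g$ is prime.

We use induction on $h$. The numbers $h-g+r_i$ in $(*)$ lie among $g-1$
consecutive integers, and they are multiples of $g-1$. So all $r_i$ are equal.
They divide $g$ and are less than $g$, so they equal $1$. Thus $g-1$ divides $h$.

\item $g$ is even.

The set $S$ is closed under adding the coprime numbers $g-1$ and $g/2$. So it
contains all $h\geq g^2$.

\item $g$ is odd and composite.

For a least odd $h\in S$, all $r_i$ in $(*)$ would be even, although their sum is
odd. So $S$ has no odd element.

Let $d$ be the least prime factor of $g$, and let $\gamma=\gcd(g-1,g-d)$. This
number is even and divides $d-1$, so $\gamma<\sqrt g$. The set $S$ contains all
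multiples of $\gamma$ that are at least $g^2$. This suffices if $\gamma=2$.

If $\gamma\geq4$, take $\gamma-2$ parts equal to $\gamma-1$ and one part equal to
$g-(\gamma-1)(\gamma-2)$. All parts are congruent to $-1$ modulo $\gamma$, so
$h-g+r_i\equiv h-2$. By $(*)$, if $S$ contains the residue class of $j$ modulo
$\gamma$ from $h_0$ on, then it contains the class of $j+2$ from $h_0+g$ on. Hence
it contains all even $h\geq g^2+g\gamma/2$.
$\Box$
\end{enumerate}

\noindent{\bf Proof of Theorem \ref{thm:pfin}.}
By Lemmas~\ref{lem:pfinsim} and~\ref{lem:coprime}, only the formulas for $g>1$
remain. By Lemma~\ref{lem:S}, every interval $[N-m,N]$ with $N\geq m$ contains the
first coordinate of a forced pair of level $0$. So, by Lemma~\ref{lem:mirror},
$P(f,N_0)$ implies $P(f-1,N_0+m)$ whenever $f\geq2$. Starting from
$P(b(m-1),(m-1)^2)$, we obtain $P(1,2m^3)$.

Let $N\geq2m^3$. If $b$ does not divide $N$, it follows that
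$\phi(N)=\lfloor cN\rfloor$. If $N=hb$, then $\phi(N)$ is $cN$ for $h\in S$ and
$cN-1$ otherwise. Here $h\geq2m^2\geq2g^2$, so Lemma~\ref{lem:S} completes the
proof.
$\Box$

\subsection{Diagonalization for FIN}
\label{sub:diag}

A partial conjecture can wait at a string and be used much later. This allows
stronger diagonalizations, which we describe by a game between two players, the
{\em adversary} and the {\em simulator}.

A position is a quadruple $(u,v;u',v')$ of nonnegative integers. Informally, $u$
counts the waiting conjectures of the adversary and $v$ counts its unused
machines. The numbers $u'$ and $v'$ play the same role for the simulator. The
initial position is $(0,n;0,l)$. A round has three steps.
\begin{enumerate}
\item The adversary names $j\in\{0,\ldots,m\}$ with $j\leq v$ and $m-j\leq u$.
\item The simulator answers $j'\in\{0,\ldots,k\}$ with $j'\leq v'$ and
$k-j'\leq u'$. If there is no such answer, the adversary wins.
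\item The adversary either {\em keeps} the round or {\em drops} it. The new
position is, respectively,
\[ (u+j,\,v-j;\;u'+j',\,v'-j')\quad\text{or}\quad(u-m+j,\,v;\;u'-k+j',\,v'). \]
\end{enumerate}

\begin{Lemma}
\label{lem:game}
If the adversary has a winning strategy, then
$[m,n]\FIN\not\subseteq[k,l]\FIN$.
\end{Lemma}

\Proof
Only finitely many positions are reachable, so we may take the strategy to be
computable. We play it against every team of $l$ machines. The play has a current
string $\sigma$, which initially consists of the index of the team.

In position $(u,v;u',v')$, exactly $n-v$ tokens have been created at prefixes of
$\sigma$, and $u$ tokens are standing at such prefixes. Of the machines, $u'$ are
marked {\em old}, $v'$ are marked {\em fresh}, and the rest are marked {\em dead}.
Old and dead machines belong to $I(\sigma)$.

In round $i\geq1$, let $\tau=\sigma i$ and let $j$ be the move of the strategy.
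Move $m-j$ of the $u$ tokens to $\tau$ and create $j$ more there. Move these $m$
tokens along zeros until the team confirms $\tau$. Suppose that this happens at
time $t$, when they are at $\tau0^t$. Fix $k$ confirming machines, and let $j'$ be
the number of fresh ones among them.

If the strategy keeps the round, replace $\sigma$ by $\tau0^t$ and mark these $j'$
machines old. If it drops the round, abandon the $m$ tokens, leave $\sigma$
unchanged, and mark the old confirming machines dead. In both cases the
description of the position remains true.

A machine marked dead in this round gives the same conjecture on all extensions of
$\sigma$, and this conjecture agrees with $\tau$. The strings to be confirmed in
later rounds extend $\sigma$ and are incompatible with $\tau$. So a dead machine
never takes part in a confirmation, and $j'$ is always a legal answer.

The strategy is winning, so some $\tau$ is never confirmed. The team fails on
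$\tau0^\infty$, while $m$ tokens compute this function. At most $n$ tokens are
created along any function. Thus the set of these functions, one for each team,
belongs to $[m,n]\FIN$ and not to $[k,l]\FIN$.
$\Box$

\medskip
For a position, define the {\em slack} $N$ and the {\em margin} $\mu$ by
\[ N=u+v-m,\qquad\mu=cN-(u'+v'-k). \]
Initially $N=n-m$, and $\mu\geq1$ is equivalent to $l-k<\lfloor cN\rfloor$. Keeping
a round changes neither number. If $N=0$ and $\mu\geq1$, then $u'+v'<k$, and the
adversary wins by naming $m-u$.

Call a position {\em good} if $u\geq m$, $\mu\geq1$ and $cv-v'\geq1$. In a good
position $v>0$. We use two kinds of moves.

A {\em refill} is made when $u<m$, $N\geq0$ and $\mu\geq1$. The adversary names
$m-u$ and keeps the round. If the simulator can answer, the new position has
$u=m$, $v=N$ and $u'\geq k$. Then $cv-v'\geq\mu$, so the position is good.

A {\em test of $j$} is made in a good position, for $0\leq j\leq\min(m,v)$. The
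adversary names $j$, keeps the round if $j'\geq\max(cj,1)$, and drops it
otherwise. The following facts are immediate.
\begin{enumerate}
\item[(T1)] A kept test leads to a good position and decreases $v'$. So only
finitely many tests are kept. A test of $j=v$ is never kept.
\item[(T2)] A dropped test decreases $N$ by $m-j$ and changes $\mu$ by
$cj-j'-\eta$. This change is at least $-1$. If $j$ is a positive multiple of $b$,
or if $j=v$, then $cj-j'\geq1$ and the change is at least $\rho/b$.
\item[(T3)] If $N\geq0$ and $\mu\geq1$ after a dropped test, then the position is
good or a refill applies.
\end{enumerate}
In the next two lemmas, the adversary makes a refill whenever one applies.

\begin{Lemma}
\label{lem:win1}
If $g=1$ and $N\geq2m^3$, then $\Phi(N)\geq\lfloor cN\rfloor$.
\end{Lemma}

\Proof
We show that the adversary wins if initially $\mu\geq1$. While $N>m(m-1)$, it
tests $\min(b,v)$. By (T2), each drop decreases $N$ by an amount between $1$ and
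$m-1$, and increases $\mu$ by at least $1/b$. There are at least $m^2$ drops. So
this phase ends with $\mu\geq m$ and $(m-1)^2\leq N\leq m(m-1)$.

Now $N$ is a sum of $m-1$ terms equal to $m$ or $m-1$. For each term, the
adversary tests $0$ or $1$, respectively, until a drop occurs. Each drop decreases
$\mu$ by at most $1$. Thus $\mu\geq1$ throughout, and at the end $N=0$.
$\Box$

\begin{Lemma}
\label{lem:win2}
If $g>1$ is odd, $h$ is even and $hb\geq2m^3$, then $\Phi(hb)\geq ha$.
\end{Lemma}

\Proof
Again assume that initially $\mu\geq1$. The adversary tests only positive
multiples of $b$. Then $\mu$ never decreases, and $u$, $v$ and $N$ remain multiples
of $b$. For the rest of the proof we measure $u$, $v$, $N$ and $j$ in units of
$b$. So $m$ becomes $g$, and initially $N=h\geq3g^2$.

A dropped test of $j$ decreases $N$ by $g-j$. That is, it adds $j-1$ to $N$ modulo
$g-1$. It suffices to make $N$ a nonnegative multiple of $g-1$, because repeated
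tests of $1$ then lead to $N=0$.

Suppose that $g-1$ does not divide $h$. Choose $j\in\{2,\ldots,g-1\}$ with
$j\equiv1-h\pmod{g-1}$. After the first refill, test $j$ as long as $v>g$. One
drop achieves the goal. If all these tests are kept, we reach a good position with
\[ N=h,\qquad 2\leq v\leq g,\qquad u\geq h . \]
We will finish with fewer than $3g$ drops, each of which decreases $u$ by at most
$g-1$. So $u\geq g$ remains true. Hence there are no more refills, and only kept
tests change $v$.

If $v=2$, every test of $2$ is dropped and adds $1$ to $N$ modulo $g-1$. Fewer
than $g$ such tests achieve the goal, whatever $N$ is.

If $v\geq3$, the subgroup generated by $v-1$ and $v-3$ modulo $g-1$ contains $2$.
Since $h$ is even, there are $0\leq x,y<g-1$ with
\[ h+x(v-1)+y(v-3)\equiv0\pmod{g-1}. \]
Make $x$ tests of $v$. They are all dropped. Then make $y$ tests of $v-2$. If they
are all dropped, the goal is achieved. If one is kept, then $v$ becomes $2$ and we
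switch to the previous case.
$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:fin}.}
The upper bound is Lemma~\ref{lem:sim}. Let $N\geq2m^3$. For $g=1$, the lower
bound is Lemma~\ref{lem:win1}. If $g>1$ is odd and $N/b$ is an even integer, it is
Lemma~\ref{lem:win2}. In all other cases, Theorem~\ref{thm:pfin} gives
$\Phi(N)\geq\phi(N)=\psi(N)$.
$\Box$

\section{Teams versus the probability hierarchy}
\label{sec:onset}

If an error of a few machines is allowed, the formula becomes valid long before
$N=2m^3$. Recall the set $X$ from subsection~\ref{sub:hier}.

\begin{Definition}
$\kappa=\kappa(m)$ is the least integer $t\geq1$ such that every interval
$[y,y+1/m]$ with $y\geq t$ meets $X$.
\end{Definition}

\begin{Theorem}
\label{thm:onset}
\begin{enumerate}
\item There is an absolute constant $m_0$ with the following property. If
$m\geq m_0$ and $N/m\geq\kappa+\log_2(\kappa+1)+4$, then, for every $k$,
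\[ \lfloor cN\rfloor-3\leq\phi(N)\leq\Phi(N)\leq\lfloor cN\rfloor . \]
\item If $\kappa(m)\geq2$, there is an $N$ with $N/m>\kappa-1$ such that
$\lfloor cN\rfloor-\phi(N)$ tends to infinity with $k$.
\end{enumerate}
\end{Theorem}

The proof of part 1 starts from a short interval on which the deficit is small.
From it we derive a rough bound that holds everywhere, and a constant bound on a
sparse set. Averaging then combines the two. Throughout, ``large $m$'' refers to a
bound that does not depend on $k$.

\begin{Lemma}
\label{lem:log}
$\kappa\leq\lceil\log_2m\rceil$.
\end{Lemma}

\Proof
The rule generating $X$ is invariant under translation, so $X$ is closed under
addition. It contains $1-2^{-i}$ for all $i\geq1$, and hence all natural numbers.
A multiple of $2^{-j}$ which is at least $j$ is the sum of a natural number and
some of the numbers $1-2^{-i}$ with $i\leq j$. So it belongs to $X$. Take
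$j=\lceil\log_2m\rceil$.
$\Box$

\begin{Lemma}
\label{lem:trunc}
Let $t,j$ be positive integers and let $x\in X$, $x\leq t$. There is a tree $T'$
of depth at most $4tj$ with $0\leq x-\nu(T')\leq t2^{-j}$.
\end{Lemma}

\Proof
By (\ref{eq:real}), every tree whose root has $s\geq1$ children satisfies
\begin{equation}
\label{eq:mean}
\nu(T)\geq\frac1s\sum_i\nu(T_i)+1-\frac1s .
\end{equation}
Take a smallest $T$ with $\nu(T)=x$. At each of its inner vertices, $s\geq2$ and
all terms in (\ref{eq:real}) are positive. So equality holds in (\ref{eq:mean}) at
every inner vertex.

Walk down $T$, choosing children uniformly at random. Each step decreases $\nu$ by
at least $\frac12$ in expectation. From any vertex, the expected number of
remaining steps is therefore at most $2t$. By Markov's inequality, applied $j$
times, the walk lasts more than $4tj$ steps with probability at most $2^{-j}$.

Let $T'$ be $T$ cut off at depth $4tj$. Cutting does not increase any value. By
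(\ref{eq:mean}), the loss at an inner vertex of $T'$ is at most the average loss at
its children. The loss is $0$ at leaves of $T$ and at most $t$ at new leaves. So
the loss at the root is at most $t2^{-j}$.
$\Box$

\medskip
Put $B=\lfloor\sqrt m\rfloor$ and $A=2m-1-B$.

\begin{Lemma}
\label{lem:seed}
$\delta(N)\leq2$ for $A\leq N\leq A+B$.
\end{Lemma}

\Proof
Write $N=2m-1-q$ with $0\leq q\leq B$. Since $q^2\leq m$, the number $m$ is a sum
of parts equal to $q$ or $q+1$. For this split, every $N_i$ is $m-1$ or $m$. So
$\delta(N_i)\leq1$ by Lemma~\ref{lem:crude}, and (\ref{eq:avg}) applies.
$\Box$

\begin{Lemma}
\label{lem:rough}
For large $m$, $\delta(N)\leq\kappa+4$ for all $N\geq(\kappa+2)m$.
\end{Lemma}

\Proof
We first show that, for a tree $T$ of depth at most $d$,
\begin{equation}
\label{eq:transport}
|N-A-B/2-m\nu(T)|\leq B/2-d\quad\Longrightarrow\quad\delta(N)\leq2+\nu(T).
\end{equation}
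For a single vertex this follows from Lemma~\ref{lem:seed}. Otherwise, keep the
children with $\lambda_i=\nu(T_i)+1-\nu(T)>0$. Round the numbers $m\lambda_i$ up or
down to integers $q_i$ with sum $m$. Then $N_i$ and $T_i$ satisfy the hypothesis of
(\ref{eq:transport}) with $d-1$. In particular, $N_i\geq A\geq0$. The conclusion
follows by induction from (\ref{eq:avg}), because equality holds in
(\ref{eq:mean}) for these children.

By Lemma~\ref{lem:crude}, we may assume that $N<(\kappa+3)m$. Put
$y=(N-A-B/2)/m$ and $t=\kappa+2$. Then $\kappa\leq y\leq t-1/m$, so there is an
$x\in X\cap[y,y+1/m]$. Apply Lemma~\ref{lem:trunc} with
$j=\lceil\log_2(tm)\rceil$. We get a tree $T'$ with $|\nu(T')-y|\leq1/m$ and
$\nu(T')\leq t$. By Lemma~\ref{lem:log}, its depth is $O(\log^2m)$, which is at
most $B/2-1$ for large $m$. Now apply (\ref{eq:transport}) to $T'$.
$\Box$

\medskip
Put $J=\lfloor m^{1/4}\rfloor$. The next lemma gives a nearly equal split that
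adds almost nothing to the deficit.

\begin{Lemma}
\label{lem:balanced}
For large $m$, there are $s\geq2$ pairs of integers $(q_i,k_i)$ such that
$q_i\geq0$, $\sum q_i=m$, $\sum k_i\geq K$, any two $q_i$ differ by at most $J$,
and
\begin{equation}
\label{eq:cost}
K-k_i\geq c(m-q_i)-1/J\qquad\text{for all $i$.}
\end{equation}
\end{Lemma}

\Proof
Let $D(x,y)=Kx-my$. Since $c\leq K/m$, inequality (\ref{eq:cost}) follows from
$D(q_i,k_i)\geq-m/J$. By Dirichlet's approximation theorem, there are coprime
integers $w,w'$ with $1\leq w\leq J$ such that $r=D(w,w')$ satisfies $|r|<m/J$. We
consider three cases.
\begin{enumerate}
\item $r\leq0$.

Take $\lfloor m/w\rfloor$ copies of $(w,w')$ and one more pair that brings the sum
to $(m,K)$. The last pair has its first coordinate in $[0,w)$. Its value of $D$ is
nonnegative, because $D(m,K)=0$.

\item $r\geq2$.

The point $(m,K)/r$ lies on the line $wy-w'x=1$. The integer points of this line
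form a progression with difference $(w,w')$. Hence
\[ (m,K)/r=(x,y)+\lambda(w,w') \]
for some integers $x,y$ and some $0\leq\lambda<1$. The number $r\lambda$ is an
integer, since $w$ and $w'$ are coprime. Take $r-r\lambda$ copies of $(x,y)$ and
$r\lambda$ copies of $(x+w,y+w')$. Their values of $D$ are $-\lambda r$ and
$(1-\lambda)r$. Also $x>m/r-w\geq0$.

\item $r=1$.

Here $g=1$ and $(w,w')=(b,a)$. Write $m$ as a sum of $b+1$ integers $j_i$ that
differ by at most $1$. Take $(q_i,k_i)=(m-j_ib,\,K-j_ia)$. Then $\sum q_i=m$,
$\sum k_i=K+1$ and $K-k_i=c(m-q_i)$. Finally, $q_i>m/(b+1)-b\geq0$ for large $m$,
because $b\leq J$.
$\Box$
\end{enumerate}

\begin{Lemma}
\label{lem:sparse}
For large $m$ and $2m\leq N\leq Jm/4$, there is an integer $N_1\in[N-m,N]$ with
$\delta(N_1)\leq\frac52$.
\end{Lemma}

\Proof
Take the pairs from Lemma~\ref{lem:balanced} and let $h=m-\min q_i$. Then
$m/2\leq h\leq m$. By (\ref{eq:min}) and (\ref{eq:cost}), for every integer
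$x\geq0$,
\[ \delta(x+h)\leq\max\{\delta(x),\ldots,\delta(x+J)\}+1/J . \]
Starting from Lemma~\ref{lem:seed}, we get $\delta\leq2+i/J$ on
$[A+ih,\,A+ih+B-iJ]$ by induction on $i$. Since $J^2\leq B$, it follows that
$\delta(A+ih)\leq\frac52$ for $0\leq i\leq J/2$. Let $N_1$ be the largest number of
the form $A+ih$ that does not exceed $N$. For it, $i\leq N/h\leq J/2$.
$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:onset}.}
{\em Part 1.} Let
\[ d_j=\sup\{\delta(N):N\geq(\kappa+2+j)m\},\qquad
j_0=\lceil\log_2(\kappa+1)\rceil+1 . \]
Lemma~\ref{lem:rough} gives $d_0\leq\kappa+4$. Let $j<j_0$ and
$(\kappa+3+j)m\leq N<(\kappa+4+j)m$. For large $m$, Lemma~\ref{lem:log} gives
$N\leq Jm/4$. Take $N_1$ from Lemma~\ref{lem:sparse} and put $N_2=2N-m-N_1$. Then
$N_2\geq N-m$, and (\ref{eq:avg}) gives
\[ \delta(N)\leq\tfrac12\left(\tfrac52+d_j\right)+\tfrac12 . \]
By Lemma~\ref{lem:crude}, the same bound holds for all larger $N$. Thus
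$d_{j+1}-\frac72\leq\frac12(d_j-\frac72)$, and
\[ d_{j_0}\leq\tfrac72+\left(\kappa+\tfrac12\right)2^{-j_0}<4 . \]
Hence $\phi(N)\geq\lfloor cN\rfloor-3$ in the stated range. The other inequalities
are part of Theorems~\ref{thm:fin} and~\ref{thm:pfin}.

{\em Part 2.} We use two inequalities, both proved by induction on $T$. First,
$m\nu(T)\leq\nu_m(T)$, because $x=\nu_m(T)/m$ satisfies (\ref{eq:real}). Second,
$\nu_k(T)\leq K\nu(T)$. Indeed, for $x=\nu(T)$ the inductive assumption gives
\[ \nu_k(T_i)+k-\lfloor Kx\rfloor<K(\nu(T_i)+1-x). \]
So the positive terms on the left have sum less than $K$, and
$\nu_k(T)\leq\lfloor Kx\rfloor$.

By the minimality of $\kappa$, some interval $[y,y+1/m]$ with $y\geq\kappa-1$
misses $X$. Choose $N$ with $y<N/m\leq y+1/m$. If $\nu_m(T)\leq N$, then
$\nu(T)\leq N/m$, and hence $\nu(T)<y$. Therefore $\phi(N)\leq Ky$, and
\[ cN-\phi(N)\geq k(N/m-y)-y . \]
The right side tends to infinity with $k$.
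$\Box$

\begin{Corollary}
In Theorem~\ref{thm:pfin}, $e\leq3b$ for all large $m$. For $N\geq2m^3$, the
difference $\Phi(N)-\phi(N)$ is bounded by an absolute constant.
\end{Corollary}

\Proof
For the first statement, apply Theorem~\ref{thm:onset} to a large multiple $N$ of
$b$. For the second, use Theorem~\ref{thm:onset} and Lemma~\ref{lem:log} when $m$
is large, and part 3 of Lemma~\ref{lem:crude} otherwise.
$\Box$

\medskip
\noindent{\bf Note.}
The set $X$ contains the fusible numbers, which are generated from $0$ by the
operation $(x+y+1)/2$ for $|x-y|<1$. Erickson, Nivasch and Xu
\cite[Theorem 1.2]{ENX} proved that, for integers $t\geq8$, consecutive fusible
numbers in $[t,\infty)$ differ by at most $1/F_{\epsilon_0}(t-7)$. Here $F_\alpha$
is the fast-growing hierarchy. Thus $\kappa(m)\leq t$ whenever $t\geq8$ and
$m\leq F_{\epsilon_0}(t-7)$. So the bound on $N/m$ in Theorem~\ref{thm:onset} grows
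more slowly than the inverse Ackermann function.

\section{Redundancy}

A team can always be simulated by several copies of itself. At large success
ratios there are other inclusions that preserve the ratio, such as
$[3,6]\FIN\subseteq[1,2]\FIN$ \cite{JSV}. Their pattern varies from one ratio to
another \cite{DK93}. At small ratios they all disappear.

\begin{Theorem}
\label{thm:red}
Let $m\geq2$, $n>m^2$ and $k/l\geq m/n$. Then $[m,n]\FIN\subseteq[k,l]\FIN$ if and
only if $(k,l)$ is an integer multiple of $(m,n)$. The same is true for $\PFIN$.
\end{Theorem}

\Proof
Copying the machines gives the ``if'' part. Conversely, put $N=n-m$, so that
$N>m(m-1)$. Either inclusion implies $l-k\geq\phi(N)$. By Lemma~\ref{lem:crude},
\[
\frac{kN}m\geq l-k\geq cN-\eta(m-1)
=\frac{kN}m+\eta\Bigl(\frac Nm-(m-1)\Bigr).
\]
Hence $\eta=0$ and $l-k=kN/m$. That is, $m$ divides $k$ and $l=kn/m$.
$\Box$

\begin{Corollary}
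For integers $1\leq m<r$ and $k\geq1$, we have $[m,mr]\FIN\subseteq[k,kr]\FIN$ if
and only if $m$ divides $k$. Every finite partial order is isomorphic to a family
of $\FIN$ team classes with a common success ratio, ordered by inclusion. Both
statements also hold for $\PFIN$.
\end{Corollary}

\Proof
The case $m=1$ is trivial, and for $m\geq2$ we have $mr>m^2$. Every finite partial
order embeds into the positive integers ordered by divisibility. Take $r$ larger
than all the integers used.
$\Box$

\section{Conclusion}

For fixed $m$, the $\PFIN$ inclusion problem has two ranges. While the set $X$
still has gaps longer than $1/m$, a simulating team can use them to save
arbitrarily many machines. Shortly after the last such gap, for large $m$, the size
of the simulating team is given by one Farey fraction to within three machines. The
same estimate holds for $\FIN$. From $n=2m^3+m$ on, the $\FIN$ inclusions are given
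by an exact formula.

We leave three questions open.
\begin{enumerate}
\item Is there a formula for the constant $e$ in Theorem~\ref{thm:pfin}? What is
the supremum of $e/b$?
\item How far can the bound $2m^3$ in Theorems~\ref{thm:fin} and~\ref{thm:pfin} be
lowered? We have not tried to optimize it, or to compute $m_0$.
\item Is there a similar formula for teams of learners that may change their
conjectures a bounded number of times?
\end{enumerate}

\end{document}
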